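# On the Smallest Average Cramér–Rao Bound for Low-Rank Matrix Reconstruction

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how small the constrained Cramér–Rao bound (CRB) for an $n\times p$ matrix of rank $r$ can be made by the choice of the sensing operator. The operator has orthonormal rows and the noise is white. The per-entry bound is averaged over uniformly distributed row and column spaces. With $d=r(n+p-r)$ degrees of freedom and $d+s$ measurements, a uniformly random operator gives about $d/s$ for small rank and large $s$. For real matrices with $n,p\ge4r$ and $s\ge9(r+1)^2$, we prove that the optimum is $d/(s+n+p)$ up to absolute constants. When $r^2\ll s\ll\min(n,p)$, an explicit operator built from quaternion multiplication achieves $(4+o(1))r$, no operator does better than $(2-o(1))r$, and for $r=1$ the optimum tends to exactly $2$. For square real matrices of fixed rank, our lower bound is also sharp to second order under heavy oversampling. Complex-linear sensing of complex matrices behaves differently: for $n=p$, fixed $r$ and $n^{2r/(2r+1)}\ll s\ll n$, the optimum is $(2r+o(1))\log(n/s)$.**

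***Index Terms*—Constrained Cramér–Rao bound, Hurwitz–Radon matrices, low-rank matrix reconstruction, maximum likelihood estimator, measurement design, quaternions.**

## I. Introduction

A matrix $X$ of size $n\times p$ and rank $r$ has $d=r(n+p-r)$ degrees of freedom. Low-rank matrix reconstruction seeks to recover it from $m=d+s$ noisy linear measurements

$$\boldsymbol y=\mathcal A(X)+\boldsymbol w. \tag{1}$$

We call $s$ the number of spare measurements. Tang and Nehorai [1] derived the constrained Cramér–Rao bound (CRB) for this model and proposed it as a guide to system design. For randomly sampled entries, they showed that it is of order $\sigma^2d/m$ per entry, where $\sigma^2$ is the noise variance. Their result needs an incoherence condition, and it needs $m$ to exceed $d$ by a polylogarithmic factor.

In this paper we minimize their bound over the operator $\mathcal A$. The designer knows nothing about the row and column spaces of $X$, so we average over them. A uniformly random operator is then the obvious candidate, and its bound grows like $d/s$ as the spare measurements run out. Is this noise amplification a property of low-rank matrices, or only of random operators?

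The answer depends on the field. Over the reals the blow-up can be avoided: the best operator performs like a random one that has been given on the order of $n+p$ additional measurements. Over the complex numbers it cannot be avoided, but it can be reduced to a logarithm, whose leading constant we determine. Table I summarizes the square case.

**TABLE I.** Limit points of the average per-entry CRB, for orthonormal rows, $\sigma=1$, fixed $r$, $n=p\to\infty$ and $s=\lfloor\varepsilon n\rfloor$

| Operator | $\varepsilon\to0$ | $\varepsilon\to\infty$ |
|---|---|---|
| Uniformly random | $2r/\varepsilon$ | $2r/\varepsilon$ |
| Best real, $r=1$ | $2$ | $2/(\varepsilon+1-o(1))$ |
| Best real, any $r$ | between $2r$ and $4r$ | $2r/(\varepsilon+1-o(1))$ |
| Best complex-linear | $(2r+o(1))\log(1/\varepsilon)$ | $(2r+o(1))/\varepsilon$ |

Earlier work treats mostly the noiseless problem or particular ensembles. Without noise, $d+1$ random measurements identify a fixed matrix [2]. With noise, a sufficiently large multiple of $d$ Gaussian measurements gives errors of optimal order [3]. Wagner and Zuk [4] recover a noiseless matrix from $r$ combinations of its rows and $r$ of its columns, while their guarantee under noise uses at least $\max(4r,40)$ of each. Our cross operators borrow this row-and-column layout. Pakrooh *et al.* [5] computed the CRB after uniformly random compression, which is our benchmark. The condition number for a given operator is studied in [6], and optimal worst-case condition numbers for positive semidefinite sensing in [7]. Haikin and Zamir [8] posed a similar design question for random coordinate subspaces. We are not aware of an earlier result that determines even the order of the optimum for low-rank matrices when $m/d\to1$.

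Several of our ingredients are classical. Hurwitz–Radon matrices underlie orthogonal space–time codes [9], where real and complex designs also differ. Inverse moments of quaternion Gaussian matrices appear in the approximation of quaternion matrices [10]. Here we impose the quaternion structure on real data, which costs no measurements apart from a small corner of the matrix.

Section II defines the problem, and Section III gives a lower bound for all operators. Section IV constructs real operators that approach it. Section V treats complex matrices, and Section VI concludes.

## II. Model Assumptions and the Average Cramér–Rao Bound

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, with $\alpha=1$ in the first case and $\alpha=0$ in the second. Let $1\le r<\min(n,p)$, and put $\bar n=n-r$ and $\bar p=p-r$, so that $np-d=\bar n\bar p$. Throughout, $0\le s\le\bar n\bar p$. A standard Gaussian array has independent centered entries of unit variance, circular if $\mathbb F=\mathbb C$. The symbols $^*$ and $^\dagger$ denote the adjoint and the pseudoinverse, and $a\ll b$ means $a/b\to0$.

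We identify matrices with their vectorizations and $\mathcal A$ with a matrix $A\in\mathbb F^{m\times np}$. The noise is white Gaussian, with $\sigma=1$ unless stated otherwise. Every operator is assumed to have orthonormal rows:

$$AA^*=I_m. \tag{2}$$

This includes matrix completion. After whitening, it also includes every full-rank compression $\mathcal A(X+W)$ of a matrix corrupted by white noise $W$.

Write $X=LR^T$ with $L\in\mathbb F^{n\times r}$ and $R\in\mathbb F^{p\times r}$, and let $\mathcal U,\mathcal V$ be the ranges of $L,R$. The tangent space at $X$ and its orthogonal complement are

$$T=\{L\dot R^T+\dot LR^T\},\qquad T^\perp=\mathcal U^\perp\otimes\mathcal V^\perp,$$

where $u\otimes v=uv^T$. Let the columns of $P$ be an orthonormal basis of $T$, and let $J=P^*A^*AP$. The constrained CRB [1, Theorem 1] is $PJ^{-1}P^*$, and its trace is

$$\mathrm{CRB}(\mathcal A,X)=\operatorname{tr}J^{-1}, \tag{3}$$

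with value $+\infty$ if $J$ is singular. By the Gauss–Markov theorem, (3) is also the least mean-squared error of a linear unbiased estimator of $H\in T$ from $\mathcal A(H)+\boldsymbol w$.

As in the experiments of [1], let $L$ and $R$ be independent and standard Gaussian. Their orthonormal polar factors $U$ and $V$ are then uniformly distributed, and are independent of $L^*L$ and $R^*R$. We define

$$C(\mathcal A)=\frac{\mathbb E\,\mathrm{CRB}(\mathcal A,X)}{np},\qquad C^\star_{\mathbb F}=\inf_{\mathcal A}C(\mathcal A), \tag{4}$$

where the infimum is over operators with $d+s$ rows that satisfy (2). Appending rows cannot increase (3), so $C^\star_{\mathbb F}$ is nonincreasing in $s$.

The average also has a minimax meaning. For independent uniformly random unitary (over $\mathbb R$, orthogonal) matrices $O_1,O_2$, the operator $X\mapsto\mathcal A(O_1XO_2^T)$ has expected per-entry bound $C(\mathcal A)$ at *every* matrix of rank $r$. Thus $C^\star_{\mathbb F}$ is the best worst-case expected bound among randomized operators.

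We use two standard identities (see, e.g., [11, Sec. 5]). Let $G$ be a standard Gaussian $k\times j$ matrix with $k>j+\alpha$. Let $Q$ consist of the first $k$ rows of a uniformly random $N\times j$ matrix with orthonormal columns. Then

$$\mathbb E(G^*G)^{-1}=\frac{I}{k-j-\alpha},\qquad \mathbb E(Q^*Q)^{-1}=\frac{N-j-\alpha}{k-j-\alpha}\,I. \tag{5}$$

The second identity gives the known value for a uniformly random operator [5]:

$$C_{\rm rand}=\frac d{np}\cdot\frac{\bar n\bar p-\alpha}{s-\alpha},\qquad s>\alpha. \tag{6}$$

## III. A Lower Bound for Any Sensing Operator

We split $T$ into blocks and bound each block separately. The following lemma is the usual projection form of the CRB [12].

*Lemma 1:* Suppose $\mathcal A$ is injective on $T$. Let $T'$ be a subspace of $T$, and let $Q$ have orthonormal columns in $T\cap T'^\perp$. If $\Pi$ is the orthogonal projector onto $\mathcal A(T')^\perp$, then

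$$Q^*PJ^{-1}P^*Q\succeq(Q^*A^*\Pi AQ)^{-1}. \tag{7}$$

*Proof:* The matrix $D=Q^*PJ^{-1}P^*A^*$ satisfies $DAx=Q^*x$ for $x\in T$. Hence $D=D\Pi$, and $D$ is a left inverse of $\Pi AQ$. Every left inverse satisfies $DD^*\succeq(Q^*A^*\Pi AQ)^{-1}$, and $DD^*$ is the left side of (7). ∎

*Theorem 1:* Over either field, every operator satisfying (2) obeys

$$np\,C(\mathcal A)\ge r\bar p\,\frac{\bar n\bar p+\bar p}{s+\bar p}+r\bar n\,\frac{\bar n\bar p+\bar n}{s+\bar n}+r^2\,\frac{(\bar n+1)(\bar p+1)}{s+\bar n+\bar p+1}. \tag{8}$$

*Proof:* We may assume that $C(\mathcal A)$ is finite, so that $\mathcal A$ is almost surely injective on $T$. Let $u_i$ and $v_j$ be the columns of $U$ and $V$. Let $\mathcal U_i$ be the span of the columns of $U$ other than $u_i$, and define $\mathcal V_j$ likewise.

The space $T$ is the orthogonal sum of the following blocks, for $1\le i,j\le r$. With each block we associate a subspace $T'\subset T$, specified by its complement.

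| Block | Its dimension $q$ | $T'^\perp$ | $\nu=d-\dim T'$ |
|---|---|---|---|
| $u_i\otimes\mathcal V^\perp$ | $\bar p$ | $\mathcal U_i^\perp\otimes\mathcal V^\perp$ | $\bar p$ |
| $\mathcal U^\perp\otimes v_j$ | $\bar n$ | $\mathcal U^\perp\otimes\mathcal V_j^\perp$ | $\bar n$ |
| $\operatorname{span}(u_i\otimes v_j)$ | $1$ | $\mathcal U_i^\perp\otimes\mathcal V_j^\perp$ | $\bar n+\bar p+1$ |

Fix a block with orthonormal basis $Q$. Condition on all columns of $U$ and $V$ except $u_i$ in the first case, $v_j$ in the second, and both in the third. This fixes $T'$ and $\Pi$, and $\operatorname{rank}\Pi=s+\nu$. The remaining vectors are independent and uniform on the unit spheres of $\mathcal U_i^\perp$ and $\mathcal V_j^\perp$. Therefore the conditional mean $\mathbb E'[QQ^*]$ is $q/(\bar n\bar p+\nu)$ times the projector onto $T'^\perp$. Since $\Pi A$ vanishes on $T'$ and $AA^*=I$,

$$\mathbb E'[\Pi AQQ^*A^*\Pi]=\frac q{\bar n\bar p+\nu}\,\Pi. \tag{9}$$

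Put $S=Q^*A^*\Pi AQ$. The inequality $\operatorname{tr}S^{-1}\ge q^2/\operatorname{tr}S$ and Jensen's inequality give

$$\mathbb E'\operatorname{tr}S^{-1}\ge q\,\frac{\bar n\bar p+\nu}{s+\nu}.$$

Apply Lemma 1 and sum over the blocks. ∎

The bound (8) is an equality when $m=np$. Since $r\bar p+r\bar n+r^2=d$, it has the following consequence.

*Corollary 1:* Over either field,

$$C^\star_{\mathbb F}\ge\frac{\bar n\bar p}{np}\cdot\frac d{s+n+p},\qquad\text{and}\qquad \frac{C_{\rm rand}}{C^\star_{\mathbb F}}\le\frac{s+n+p}{s-1}\quad\text{for }s\ge2. \tag{10}$$

Random operators are thus asymptotically optimal, at any rank, when $s\gg n+p$. We next show that they are far from optimal when $s$ is small.

## IV. Sensing Operators for Real Matrices

### A. Cross Operators

The construction in this subsection applies to both fields. A *tile* is a linear map $\mathcal T:\mathbb F^{h\times b}\to\mathbb F^l$ with orthonormal rows. For $G\in\mathbb F^{h\times r}$, define

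$$\Gamma(G):\mathbb F^{b\times r}\to\mathbb F^l,\qquad \Gamma(G)Z=\mathcal T(GZ^T).$$

We require $\Gamma(G)$ to be injective for almost every $G$. The *cost* of the tile is

$$\kappa=\frac1b\,\mathbb E\|\Gamma(G)^\dagger\|_{\rm F}^2,\qquad G\text{ standard Gaussian}. \tag{11}$$

Let $\max(h,r+2)\le k\le\min(n,p)$. Choose $k_1,k_2\in[k,k+b)$ so that $b$ divides $n-k_1$ and $p-k_2$. The *cross operator* takes three groups of measurements.

1) It observes every entry of the upper left $k_1\times k_2$ corner.
2) To the right of the corner, it cuts the first $h$ rows into $h\times b$ blocks and applies $\mathcal T$ to each.
3) Below the corner, it cuts the first $h$ columns into $b\times h$ blocks and applies $\mathcal T$ to each transpose.

These regions are disjoint, so (2) holds. The number of spare measurements is

$$s_0=(k_1-r)(k_2-r)+\Big(\frac lb-r\Big)(n+p-k_1-k_2). \tag{12}$$

The next lemma is proved in Appendix A.

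*Lemma 2:* The cross operator satisfies

$$C(\mathcal A)\le2\kappa+\frac{4r(\kappa+1)}{k-r-1}. \tag{13}$$

### B. Bounded Noise Amplification With Few Spare Measurements

A tile with $l=rb$ makes $s_0$ bounded independently of $n$ and $p$. The simplest such tile reads $r$ entries of one column, but its real cost is $r\,\mathbb E[1/\chi_1^2]=\infty$. Quaternions replace $\chi_1^2$ by $\chi_4^2$, whose reciprocal is integrable.

*Theorem 2:* Let $\mathbb F=\mathbb R$.

1) If $4r\le k\le\min(n,p)$ and $s\ge(k-r+3)^2$, then

$$C^\star_{\mathbb R}\le4r+\frac{4r(2r+1)}{k-r-1}. \tag{14}$$

2) Along any sequence with $r^2\ll s\ll\min(n,p)$,

$$(2-o(1))\,r\le C^\star_{\mathbb R}\le(4+o(1))\,r,\qquad\text{while }C_{\rm rand}/r\to\infty.$$

3) If $r=1$ and $1\ll s\ll\min(n,p)$, then $C^\star_{\mathbb R}\to2$.

*Proof:* 1) Let $\mathbf q_1,\dots,\mathbf q_4$ be the quaternion units $1,\mathbf i,\mathbf j,\mathbf k$, and identify $\mathbb R^4$ with $\mathbb H$. Take $h=l=4r$ and $b=4$, and define $\mathcal T(Y)\in\mathbb H^r$ by

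$$\mathcal T(Y)_t=\frac12\sum_{i,j=1}^4Y_{4(t-1)+i,\,j}\,\mathbf q_i\mathbf q_j,\qquad 1\le t\le r. \tag{15}$$

Each real measurement is half of a signed sum of four entries. Different measurements use different entries, so the rows are orthonormal.

Grouping each column in fours turns $G$ into $g\in\mathbb H^{r\times r}$ and $Z$ into $z\in\mathbb H^r$. Then $\Gamma(G)Z=gz/2$. Let $\rho_a$ be the distance from the $a$th column of $g$ to the right $\mathbb H$-span of the other columns. That span almost surely has real codimension four, so $\rho_a^2\sim\chi_4^2$.

The $a$th row of $g^{-1}$ has norm $1/\rho_a$. Multiplication by a quaternion $x$ is a real $4\times4$ matrix of squared Frobenius norm $4|x|^2$. Hence

$$\|\Gamma(G)^{-1}\|_{\rm F}^2=16\sum_{a=1}^r\rho_a^{-2}.$$

Since $\mathbb E[1/\chi_4^2]=1/2$, the cost is $\kappa=2r$. By (12), $s_0\le(k-r+3)^2$, and Lemma 2 gives (14).

2) The lower bound follows from the first two terms of (8). For the upper bound, take $k=\lfloor\sqrt s\rfloor+r-3$ in (14). The claim on $C_{\rm rand}$ follows from (6).

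3) Let $h\ge3$ and $b=l=2^h$. For $1\le i\le h$, define the Kronecker products

$$E_i=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(i-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_2^{\otimes(h-i)}.$$

These matrices are symmetric, orthogonal and pairwise anticommuting, so they form a Hurwitz–Radon family. Define $\mathcal T(Y)=h^{-1/2}\sum_iE_iy_i$, where $y_i^T$ is the $i$th row of $Y$. This tile has orthonormal rows, and

$$\|\mathcal T(gz^T)\|^2=\frac{\|g\|^2\|z\|^2}h. \tag{16}$$

For $r=1$, its cost is $\kappa=h\,\mathbb E[1/\chi_h^2]=h/(h-2)$. For fixed $h$ and $k$, we have $s_0\le(k+2^h)^2\le s$ eventually. Letting $k$ and then $h$ grow in (13) gives $\limsup C^\star_{\mathbb R}\le2$, which matches part 2). ∎

For example, let $n=p=10^4$, $r=1$ and $s=100$. A random operator gives about $202$ by (6). The quaternion cross with $k=8$ gives at most $6$, and by (8) no operator gives less than $1.97$.

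Combining the cross with random operators determines the order of the optimum.

*Corollary 2:* If $n,p\ge4r$ and $9(r+1)^2\le s\le\bar n\bar p$, then

$$\frac12\cdot\frac d{s+n+p}\le C^\star_{\mathbb R}\le13\cdot\frac d{s+n+p}. \tag{17}$$

*Proof:* The lower bound follows from (10), because $\bar n\bar p\ge9np/16$. Taking $k=4r$ in (14) gives $C^\star_{\mathbb R}\le10r$. Since $d\ge\frac78r(n+p)$, this implies $(n+p)C^\star_{\mathbb R}\le\frac{80}7d$. Since $s\ge36$, (6) gives $sC^\star_{\mathbb R}\le\frac{36}{35}d$. Add the last two inequalities. ∎

### C. Maximum Likelihood Estimation

For the two tiles above, the maximum likelihood estimator (MLE) needs no alternating minimization. Let $\hat L_c\hat R_c^T$ be a best rank-$r$ approximation of the observed corner, and let $\hat L_h,\hat R_h$ be the first $h$ rows of its factors. For each column block $\mathcal J$ and row block $\mathcal I$, with data $\boldsymbol y_{\mathcal J}$ and $\boldsymbol y_{\mathcal I}$, set

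$$\hat R_{\mathcal J}=\Gamma(\hat L_h)^{-1}\boldsymbol y_{\mathcal J},\qquad \hat L_{\mathcal I}=\Gamma(\hat R_h)^{-1}\boldsymbol y_{\mathcal I}. \tag{18}$$

For a fixed tile and fixed $k$, this computes $\hat L$ and $\hat R$ in $O(n+p)$ operations.

*Proposition 1:* Consider a real cross operator with $l=rb$. Whenever the inverses in (18) exist, $\hat X=\hat L\hat R^T$ maximizes the likelihood over all matrices of rank at most $r$. For almost every $X$, we have $\hat X=X$ when $\sigma=0$, and $(\hat X-X)/\sigma$ converges in law to $\mathcal N(0,PJ^{-1}P^T)$ as $\sigma\to0$.

*Proof:* The estimate minimizes the residual on the corner and has zero residual elsewhere, so it is a global maximizer. It does not depend on how the corner is factored. For almost every $X$, the noiseless corner has rank $r$ and the inverses exist. Hence $\boldsymbol y\mapsto\hat X$ is smooth near $\mathcal A(X)$ and maps this point to $X$. The vector $A^T(\boldsymbol y-\mathcal A(\hat X))$ is orthogonal to the tangent space at $\hat X$. Differentiating this condition at zero residual shows that the derivative of $\hat X$ is $PJ^{-1}P^TA^T$. The delta method completes the proof. ∎

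### D. Heavy Oversampling

For large square matrices, Theorem 1 says that a designed operator gains at most the equivalent of $n$ measurements over a random one. Under heavy oversampling, this whole gain is asymptotically available at every fixed rank. The proof is in Appendix B.

*Theorem 3:* Fix $r$ and $\eta\in(0,1)$. For every sufficiently large fixed $\varepsilon$, as $n=p\to\infty$ with $s=\lfloor\varepsilon n\rfloor$,

$$\frac{2r}{\varepsilon+1}\le\liminf C^\star_{\mathbb R}\le\limsup C^\star_{\mathbb R}\le\frac{2r}{\varepsilon+1-\eta}. \tag{19}$$

## V. The Average Bound Diverges for Complex Matrices

Identity (16) exhibits a square real Gaussian matrix, $\sum_ig_iE_i$, that is perfectly conditioned. No correlation structure can achieve this for circular complex Gaussians. The reason is that the zeros of the determinant along a random complex pencil are, on average, uniformly spread over the Riemann sphere. The following lemma makes this quantitative for nearly square matrices. It is proved in Appendix C. For $x>1$, put

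$$\phi(x)=\log x-\log(1+\log x)-1.$$

*Lemma 3:* Let $1\le s<q$. Let $B=\sum_ig_iB_i$, where the $B_i\in\mathbb C^{(q+s)\times q}$ are fixed and $g$ is a standard complex Gaussian vector. If $\mathbb EBB^*\preceq I$, then

$$\mathbb E\operatorname{tr}(B^*B)^{-1}\ge q\,\phi(q/s). \tag{20}$$

A matching tile comes from multiplication of polynomials. It is constructed in Appendix D.

*Lemma 4:* For every integer $j\ge1$, there is a complex tile with

$$h=r+1,\qquad b=\binom{j+h}r,\qquad \frac lb-r=\frac r{j+h},\qquad \kappa\le r\big(2+\log(j+1)\big). \tag{21}$$

*Theorem 4:* If $1\le s<\min(\bar n,\bar p)$, then

$$C^\star_{\mathbb C}\ge r\,\frac{\bar n\bar p}{np}\,\big[\phi(\bar n/s)+\phi(\bar p/s)\big]. \tag{22}$$

If $r$ is fixed, $n=p\to\infty$ and $n^{2r/(2r+1)}\ll s\ll n$, then

$$C^\star_{\mathbb C}=(2r+o(1))\log\frac ns. \tag{23}$$

*Proof:* Assume $C(\mathcal A)<\infty$. Consider the block $u_i\otimes\mathcal V^\perp$, with the conditioning and notation of the proof of Theorem 1. Write $u_i=g/\|g\|$, where $g$ is standard Gaussian in the $(\bar n+1)$-dimensional space $\mathcal U_i^\perp$. Take $Q$ to be $u_i$ tensored with a fixed orthonormal basis of $\mathcal V^\perp$.

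The matrix $B=\|g\|\,\Pi AQ$ is complex-linear in $g$. We regard it as a map into the range of $\Pi$, so it has size $(\bar p+s)\times\bar p$. Since $\|g\|$ is independent of $u_i$, (9) gives $\mathbb E'BB^*=I$. Using $\mathbb E\|g\|^{-2}=1/\bar n$ and Lemma 3, we obtain

$$\mathbb E'\operatorname{tr}S^{-1}=\bar n\,\mathbb E'\operatorname{tr}(B^*B)^{-1}\ge\bar n\bar p\,\phi(\bar p/s).$$

Lemma 1, summed over these $r$ blocks and the $r$ blocks $\mathcal U^\perp\otimes v_j$, proves (22). This gives the lower bound in (23).

For the upper bound, use Lemma 4 with $j=\lceil4rn/s\rceil$, and take $k=b$. Then $b\to\infty$ and $b^2=O((n/s)^{2r})=o(s)$. By (12), $s_0\le4b^2+s/2\le s$ eventually. Lemma 2 now gives $C^\star_{\mathbb C}\le(2r+o(1))\log(n/s)$. ∎

## VI. Conclusion

We studied the smallest average constrained CRB among operators with orthonormal rows. Random operators are asymptotically optimal when $s\gg n+p$. For real matrices they lose an unbounded factor when $r^2\ll s\ll\min(n,p)$. In that range, explicit real operators keep the per-entry bound of order $r$ and admit a closed-form MLE. Complex-linear operators must pay an additional logarithmic factor.

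Two values remain undetermined over the reals. For $r\ge2$, Theorem 2 leaves a factor of two between the bounds. For $s$ comparable to $n+p$, we know the optimum only up to a constant factor. Our lower bounds also rely on (2), and we do not claim them under a constraint on total measurement energy alone.

## Appendix A: Proof of Lemma 2

We first record an identity. Let $G$ be standard Gaussian of size $N\times r$, with $N\ge h$ and $N>r+\alpha$, and let $G=OM$ be its polar decomposition. A subscript $h$ denotes the first $h$ rows. We have $\Gamma(G_h)^\dagger y=(\Gamma(O_h)^\dagger y)M^{-T}$, and $M$ is independent of $O$. Hence (5) gives

$$\mathbb E\|\Gamma(O_h)^\dagger\|_{\rm F}^2=(N-r-\alpha)\,b\kappa. \tag{24}$$

By the Gauss–Markov theorem, it suffices to exhibit a linear unbiased estimator of $H\in T$ with the stated error. Let $U_c$ and $V_c$ be the first $k_1$ rows of $U$ and the first $k_2$ rows of $V$. Almost surely, every $H\in T$ has a unique representation

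$$H=U\dot V^T+\dot UV^T,\qquad U_c^*\dot U_c=0.$$

The corner observation is $Y=U_c\dot V_c^T+\dot U_cV_c^T+W$. Estimate $\dot V_c^T$ by $U_c^\dagger Y$, and $\dot U_c$ by $(I-U_cU_c^\dagger)Y(V_c^\dagger)^T$. The errors are

$$\delta V_c^T=U_c^\dagger W,\qquad \delta U_c=(I-U_cU_c^\dagger)W(V_c^\dagger)^T.$$

Put $\rho=r/(k-r-1)$. By (5), each of these errors has mean squared norm at most $\rho np$.

On a column block $\mathcal J$ we observe

$$\boldsymbol y_{\mathcal J}=\Gamma(U_h)\dot V_{\mathcal J}+\mathcal T(\dot U_hV_{\mathcal J}^T)+\boldsymbol w_{\mathcal J}.$$

Subtract the corner estimate of the middle term and apply $\Gamma(U_h)^\dagger$. The resulting error is

$$\delta V_{\mathcal J}=\Gamma(U_h)^\dagger\boldsymbol w_{\mathcal J}-\Gamma(U_h)^\dagger\mathcal T(\delta U_hV_{\mathcal J}^T). \tag{25}$$

By (24), the first term has mean squared norm at most $nb\kappa$.

For the second term, write $\delta U_hV_{\mathcal J}^T=DWK^T$. Here $D$ consists of the first $h$ rows of $I-U_cU_c^\dagger$, and $K=V_{\mathcal J}V_c^\dagger=R_{\mathcal J}R_c^\dagger$. We have $DD^*\preceq I$. Since $R_{\mathcal J}$ is independent of $R_c$,

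$$\mathbb EKK^*=\mathbb E\operatorname{tr}(R_c^*R_c)^{-1}\,I_b\preceq\rho I_b.$$

Conditionally on $U$, the second-moment matrix of $DWK^T$ is therefore $\mathbb EKK^*\otimes DD^*\preceq\rho I$. The same bound holds after applying $\mathcal T$, whose rows are orthonormal. So the second term of (25) has mean squared norm at most $\rho nb\kappa$.

There are at most $p/b$ column blocks, so the two terms total at most $\kappa np$ and $\rho\kappa np$. The row blocks obey the same bounds, because $U_{\mathcal I}\delta V_h^T$ consists of $h$ columns of $L_{\mathcal I}L_c^\dagger W$.

Given $U$ and $V$, the full error $U\delta V^T+\delta UV^T$ is a sum of three independent centered terms. They come from the noise on the column blocks, on the row blocks and on the corner. The first two contribute at most $\kappa np$ each. For the third, the inequality

$$\|U\delta V^T+\delta UV^T\|_{\rm F}^2\le2\|\delta V\|_{\rm F}^2+2\|\delta U\|_{\rm F}^2$$

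gives at most $4\rho(\kappa+1)np$. Dividing by $np$ proves (13). ∎

## Appendix B: Proof of Theorem 3

The lower bound follows from (8). For the upper bound, we place Hurwitz–Radon tiles along a graph without four-cycles. We then add a small share of random measurements to control the smallest eigenvalue.

We use the following estimate [13, Theorem II.13]. For $N_1\ge N_2$, all singular values of a real standard Gaussian $N_1\times N_2$ matrix lie within $\sqrt{N_2}+t$ of $\sqrt{N_1}$, with probability at least $1-2e^{-t^2/2}$.

*1) The operator:* Fix a power of two $h>3/\eta$ and let $b=2^h$. Put

$$\delta=\varepsilon+2r,\qquad \Delta=\lfloor(h-1)\delta/b\rfloor,\qquad \delta_1=\Delta b/h,\qquad \delta_2=\delta-\delta_1.$$

Then $m/n\to\delta$ and $\delta/h\le\delta_2\le(\delta+b)/h$. Take $\delta$ large enough that $\Delta\ge1$ and $(\sqrt{\delta_2}-\sqrt{2r})^2>\delta_2/2$ with $\delta_2>2r$. Below, $K$ denotes constants that depend only on $r$ and $h$, and $o(\cdot)$ refers to $n\to\infty$.

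Cut a $b\times b$ matrix into $b/h$ groups of $h$ rows and apply the tile in (16) to each group. This defines a map $\mathcal S$ with $b^2/h$ orthonormal rows and $\|\mathcal S(xz^T)\|^2=\|x\|^2\|z\|^2/h$.

Let $q=\lfloor n/b\rfloor$, and cut the leading $qb\times qb$ part of $X$ into $b\times b$ blocks. Let $\mathcal A_1$ apply $\mathcal S$ to block $(x,y)$ whenever $y-x$ is congruent modulo $q$ to one of $2,4,\dots,2^\Delta$. For large $q$, these pairs form a $\Delta$-regular bipartite graph. It has no four-cycles, because a sum of two powers of two determines its summands. The operator $\mathcal A_1$ has $m_1=\delta_1qb$ orthonormal rows.

Let $N$ be an independent standard Gaussian matrix of size $(m-m_1)\times n^2$. Let $\tilde A$ stack $A_1$ and $N/n$, and set $A=(\tilde A\tilde A^T)^{-1/2}\tilde A$. It suffices to bound the mean of $C(\mathcal A)$ over $N$.

*2) Moments of the structured part:* Define $\Psi(\dot R,\dot L)=L\dot R^T+\dot LR^T$, and write $B=A_1\Psi=[B_1,\dots,B_{2r}]$. Each $B_a$ is a map $z\mapsto\mathcal A_1(gz^T)$ or $z\mapsto\mathcal A_1(zg^T)$, where $g$ is one column of $L$ or $R$. The $B_a$ are independent, and $\mathbb EB_aB_a^T=A_1A_1^T=I$. Therefore

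$$\mathbb E\|B_a^TB_{a'}\|_{\rm F}^2=m_1,\qquad a\ne a'.$$

By the norm identity for $\mathcal S$, the matrix $B_a^TB_a$ is diagonal. Apart from fewer than $b$ zeros, its diagonal entries have law $\chi^2_{\Delta b}/h$, with mean $\delta_1$ and variance $2\delta_1/h$. Thus $F=B^TB-\delta_1I$ satisfies

$$\frac{\mathbb E\operatorname{tr}F}d=o(1),\qquad \frac{\mathbb E\operatorname{tr}F^2}d=\Big(2r-1+\frac2h\Big)\delta_1+o(1). \tag{26}$$

We also have

$$\mathbb E\operatorname{tr}F^4/d\le K\delta^2+o(1). \tag{27}$$

To see this, discard the boundedly many unused coordinates and group the others by the $2q$ vertices of the graph. Each diagonal block of $F$ is a sum of $\Delta$ independent centered $rb\times rb$ matrices with bounded fourth moments. Its fourth moment is thus at most $K\Delta^2$. The off-diagonal blocks vanish except on edges, where their fourth moments are at most $K$. At most $2\Delta^2$ closed walks of length four start at each vertex, so the off-diagonal part contributes at most $Kq\Delta^2$. The triangle inequality for the Schatten 4-norm gives (27).

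*3) Reduction to a well-conditioned matrix:* Let $\iota$ be an isometry from $\mathbb R^d$ onto $\{(\dot R,\dot L):L^T\dot L=0\}$. On this space the two terms of $\Psi$ are orthogonal. Since $L^TL/n$ and $R^TR/n$ tend to $I$, the matrix $\Sigma=\iota^T\Psi^T\Psi\iota/n$ tends to $I$ in operator norm, in probability.

Take $P=\Psi\iota(n\Sigma)^{-1/2}$ and $W=P^TN^TNP$. Then $W$ is a Wishart matrix independent of $(L,R)$. From $A^TA\succeq\tilde A^T\tilde A/\|\tilde A\|^2$ we get

$$\frac{\mathrm{CRB}(\mathcal A,X)}{n^2}\le\frac{\|\tilde A\|^2}n\operatorname{tr}\Big(\Sigma^{-1/2}\iota^TB^TB\iota\,\Sigma^{-1/2}+\frac Wn\Big)^{-1}. \tag{28}$$

The Gaussian estimate, applied to $N$, $NA_1^T$ and $NP$, shows that $\|\tilde A\|\to1$ in probability and that all moments of $\|\tilde A\|$ stay bounded. It also shows that, with probability tending to one, $W/n\succeq(\delta_2/2)I$ and $\|W/n\|$ is bounded.

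The right side of (28) is at most $\|\tilde A\|^2\operatorname{tr}W^{-1}$. Each diagonal entry of $W^{-1}$ has law $1/\chi^2_{m-m_1-d+1}$, and $\delta_2>2r$. So (28) is bounded in $L^2$, and events of vanishing probability may be ignored.

Put $M=\iota^TB^TB\iota+W/n$. Outside an event of vanishing probability, $M\succeq(\delta_2/2)I$ and $\Sigma^{1/2}(W/n)\Sigma^{1/2}=W/n+o(1)$ in norm. There, (28) is at most $(1+o(1))\operatorname{tr}M^{-1}/n$.

*4) Expansion:* Let

$$H=M-\delta I=\iota^TF\iota+(W/n-\delta_2I).$$

The two terms are independent. Compression by $\iota$ does not increase Schatten norms, and it changes $\operatorname{tr}F$ by at most $r\|F\|_{\rm F}$. The Wishart term has mean $o(1)I$ and normalized second moment $2r\delta_2+o(1)$. By the Gaussian estimate, its normalized fourth moment is at most $K\delta^2+o(1)$. Together with (26) and (27), this gives

$$\frac{\mathbb E\operatorname{tr}H}d=o(1),\qquad \frac{\mathbb E\operatorname{tr}H^2}d\le\Big(2r-1+\frac3h\Big)\delta+K+o(1),\qquad \frac{\mathbb E\operatorname{tr}|H|^3}d\le K\delta^{3/2}+o(1).$$

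For $\delta+t\ge\delta_2/2$,

$$\frac1{\delta+t}\le\frac1\delta-\frac t{\delta^2}+\frac{t^2}{\delta^3}+\frac{2|t|^3}{\delta^3\delta_2}.$$

The right side is positive for every real $t$. We may therefore apply the inequality to the eigenvalues of $H$ on the good event and then take the unrestricted expectation. Since $d/n\to2r$ and $\delta_2\ge\delta/h$,

$$\limsup C^\star_{\mathbb R}\le2r\Big[\frac1\delta+\frac{2r-1+3/h}{\delta^2}+\frac K{\delta^{5/2}}\Big].$$

Finally,

$$\frac1{\varepsilon+1-\eta}=\frac1{\delta-(2r-1+\eta)}\ge\frac1\delta+\frac{2r-1+\eta}{\delta^2}.$$

As $3/h<\eta$, (19) holds for all large $\delta$. ∎

## Appendix C: Proof of Lemma 3

Let $t=\mathbb E\operatorname{tr}(B^*B)^{-1}/q$, which we may assume is finite, and let $\theta=s/q$. Let $B'$ be an independent copy of $B$, and let $G$ be an independent standard Gaussian $q\times(q+s)$ matrix. Define

$$D=(GB)^{-1}G,\qquad K=DB',\qquad \Lambda=\mathbb E\log\det(I+\theta KK^*).$$

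We bound $\Lambda$ from both sides.

*Lower bound:* The eigenvalues $z_1,\dots,z_q$ of $K$ correspond to the zeros $[z_i:1]$ of the binary form $(x,y)\mapsto\det G(xB-yB')$. The law of the pair $(B,B')$ is invariant under the action of $2\times2$ unitary matrices. Hence the mean counting measure of the zeros is $q$ times the uniform law on the Riemann sphere. This is the symmetry familiar from the spherical ensemble [14], and it does not require independent entries. Under the uniform law, $|z|^2$ has density $(1+x)^{-2}$.

Weyl's majorant theorem [15, Theorem II.3.6] states that $\sum_if(|z_i|)\le\sum_if(\sigma_i(K))$ whenever $f(e^x)$ is convex and increasing, where $\sigma_i(K)$ are the singular values. Taking $f(x)=\log(1+\theta x^2)$ gives

$$\Lambda\ge q\int_0^\infty\frac{\log(1+\theta x)}{(1+x)^2}\,dx=\frac{q\theta\log(1/\theta)}{1-\theta}\ge s\log\frac qs. \tag{29}$$

*Upper bound:* Concavity of $\log\det$ and $\mathbb EB'B'^*\preceq I$ give $\Lambda\le\mathbb E\log\det(I+\theta DD^*)$.

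Given $B$, choose orthonormal coordinates in which $B$ is a square matrix $B_0$ followed by $s$ zero rows. The kernel of $G$ is a uniformly random $s$-dimensional subspace. We may represent it as the range of $\begin{bmatrix}Z_1\\Z_2\end{bmatrix}$, where $Z_1$ and $Z_2$ are independent standard Gaussian matrices of sizes $q\times s$ and $s\times s$. Since $D$ is the left inverse of $B$ with this kernel,

$$D=B_0^{-1}\big[\,I,\ -Z_1Z_2^{-1}\big].$$

For positive semidefinite $M_1,M_2$, we have $\log\det(I+M_1+M_2)\le\operatorname{tr}M_1+\log\det(I+M_2)$. Combining this with Sylvester's determinant identity gives

$$\log\det(I+\theta DD^*)\le\theta\|B_0^{-1}\|_{\rm F}^2+\log\det\big(Z_2^*Z_2+\theta Z_1^*B_0^{-*}B_0^{-1}Z_1\big)-\log\det Z_2^*Z_2.$$

The first term has mean $st$. The matrix in the second term has mean $s(1+t)I_s$, so that term has mean at most $s\log s+s\log(1+t)$. Next, $\det Z_2^*Z_2$ is a product of independent gamma variables of shapes $1,\dots,s$. With $\psi$ the digamma function,

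$$\mathbb E\log\det Z_2^*Z_2=\sum_{i=1}^s\psi(i)=s\psi(s+1)-s\ge s\log s-s.$$

Therefore

$$\Lambda\le s\,[\,t+\log(1+t)+1\,]. \tag{30}$$

By (29) and (30), $t+\log(1+t)+1\ge\log(q/s)$. If $t\ge\log(q/s)$, then (20) is immediate. Otherwise $\log(1+t)\le\log(1+\log(q/s))$, and (20) follows again. ∎

## Appendix D: Proof of Lemma 4

Let $\mathcal H_j$ be the space of homogeneous polynomials of degree $j$ in $h=r+1$ complex variables. Give it the Fock inner product, in which monomials are orthogonal and $\|z^\beta\|^2=\beta_1!\cdots\beta_h!$. This inner product is invariant under unitary changes of variables. Identify $\mathbb C^b$ with $\mathcal H_{j+1}$, and put

$$b'=\dim\mathcal H_j=b\,\frac{j+1}{j+h}.$$

Define $\mathcal K:\mathcal H_j\to\mathbb C^{h\times b}$ by letting the $i$th row of $\mathcal Kf$ be $z_if/\sqrt{j+h}$. Evaluating on monomials shows that $\mathcal K$ is an isometry. Let $\mathcal T$ record orthonormal coordinates on the orthogonal complement of its range. Then $l=hb-b'$, so $l/b-r=r/(j+h)$.

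Let $O\in\mathbb C^{h\times r}$ have orthonormal columns, and let $w$ be a unit vector orthogonal to them. Define $\mathcal K_1f=(O^*\mathcal Kf)^T$ and $F=I-\mathcal K_1^*\mathcal K_1$. Then

$$\Gamma(O)^*\Gamma(O)=I-\mathcal K_1\mathcal K_1^*,\qquad \langle f,Ff\rangle=\frac{\|(\sum_i\bar w_iz_i)f\|^2}{j+h}.$$

By unitary invariance, the eigenvalues of $F$ are $(\beta_1+1)/(j+h)$, where $z^\beta$ runs over the monomials of degree $j$. They are positive. The matrices $\mathcal K_1\mathcal K_1^*$ and $\mathcal K_1^*\mathcal K_1$ have the same nonzero eigenvalues, so $\Gamma(O)$ is injective and

$$\|\Gamma(O)^\dagger\|_{\rm F}^2=rb-b'+\operatorname{tr}F^{-1}.$$

Each value of $\beta_1$ occurs at most $\binom{j+r-1}{r-1}=b'r/(j+r)$ times. Hence

$$\operatorname{tr}F^{-1}\le(j+h)\,\frac{b'r}{j+r}\sum_{i=1}^{j+1}\frac1i\le rb\,\big(1+\log(j+1)\big).$$

Identity (24), with $N=r+1$ and $\alpha=0$, gives $b\kappa=\mathbb E\|\Gamma(O)^\dagger\|_{\rm F}^2$. This proves (21). ∎
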